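# Requisite Information When the Functions Are Known

Claude

*Autonomous unpublished manuscript*

# (An Exact Bayes-Ball, and What It Costs)

## Abstract

The Bayes-ball algorithm finds the probability tables that a query might need. It uses the fact that some nodes are deterministic, but not which functions they compute. Yet those functions are often known long before any probabilities have been assessed. This paper asks which tables are still requisite once the functions are known.

For finite state spaces, arbitrary known functions, and unrestricted tables, we give an exact criterion. Given the observed values, two sets of variables are irrelevant to each other exactly when they have no requisite table in common. We then classify the cost of recognizing irrelevance and nonrequisite tables in binary networks built from any fixed finite set of gates containing the constants. Both problems are polynomial for affine gates. Otherwise they are coNP-complete if the gates are all disjunctions or all conjunctions. In every remaining case they are complete, under randomized reductions, for $\Theta_2^p$ when the observed values are given and for $\Pi_2^p$ when all values must be considered. In those cases there is no efficiently checkable counterpart to an active path, unless the polynomial hierarchy collapses.

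## 1 Introduction

A belief network is usually built in stages. The graph comes first. The states and the deterministic functions come next, often as matters of definition or design. The probabilities come last, and they are the expensive part. The Bayes-ball algorithm (Shachter 1998) tells us after the first stage which assessments can be skipped. It is natural to ask again after the second.

The answer can change. Suppose that four coins of unknown biases are tossed. We learn whether the first two match and whether the total number of heads is even, and we ask about the first coin. Bayes-ball requests all four biases. However, the two reports together say only whether the first pair matches and whether the second pair matches. The last two biases are not needed, whatever they are.

This paper finds all such savings. The evidence divides the probabilistic nodes into cells, such as the two pairs of coins, and a ball passed between cells marks exactly the requisite tables. The same marks determine irrelevance. The paper also determines how hard the marks are to compute for each finite set of Boolean gates with constants. The general answer lies above NP because the way the evidence divides can itself encode the solution of a search problem.

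Earlier criteria for determinism, including D-separation (Geiger et al 1990) and its relatives for constraints (Dechter and Mateescu 2004) and equations (Mooij 2026), use only which variables appear in each relationship. Finer criteria exist for special structures, such as max-linear models (Améndola et al 2022) and context-specific independence (Boutilier et al 1996), where implication is coNP-hard (Corander et al 2019). The closest work is that of Miklau and Suciu (2007) on database privacy, which in our terms characterizes irrelevance when all probabilistic nodes are binary and have no parents. Our proofs start from their result.

Section 2 sets out the framework and the earlier results that we use. Section 3 presents and proves the exact criterion, and Section 4 determines its complexity.

## 2 Notation and Framework

### 2.1 Networks with Known Functions

We are given a directed acyclic graph on nodes $N$ and a finite set of states for each variable $X_j$. Each node in a subset $F$ is *deterministic*, and its value is a given function of the values of its parents $Pa(j)$. The other nodes are *probabilistic*. They are numbered $P=\{1,\dots,n\}$ so that ancestors come first.

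A *configuration* $x=(x_1,\dots,x_n)$ assigns a state to each probabilistic node. It determines the values $X_S(x)$ of any $S\subseteq N$. The *context* of $i\in P$ is $c_i(x)=X_{Pa(i)}(x)$, which depends only on $x_1,\dots,x_{i-1}$. An *assessment* supplies an arbitrary conditional probability table $\theta_i$ for each $i\in P$, and
$$\Pr\{x\}=\prod_{i\in P}\theta_i(x_i\mid c_i(x)).$$

Let $K\subseteq N$ be observed with values $e$, and let
$$E=\{x: X_K(x)=e\}.$$
We call $e$ *possible* if $E\neq\emptyset$.

### 2.2 Target Sets

A node $i\in P$ is *requisite* for $J\subseteq N$ given $e$ if two assessments that differ only in $\theta_i$, both with $\Pr\{e\}>0$, give different posteriors $\Pr\{X_J\mid e\}$. The requisite nodes form the set $R(J|e)$. They are among the nodes that Bayes-ball marks on top, since those suffice for any choice of functions.

We say that $X_J$ is *irrelevant* to $X_L$ given $e$, written $X_J\perp X_L\mid e$, if they are independent given $e$ under every assessment with $\Pr\{e\}>0$. When $e$ is impossible, nothing is requisite and everything is irrelevant.

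Before the values are observed, we use $R(J|K)=\bigcup_e R(J|e)$, and we write $X_J\perp X_L\mid X_K$ if $X_J\perp X_L\mid e$ for all $e$.

### 2.3 Cells

Let $S$ be a nonempty subset of a finite product $\prod_{i\in P}U_i$. For $T\subseteq P$, the *mix* $(u_T,v_{-T})$ agrees with $u$ on $T$ and with $v$ elsewhere. We call $T$ a *factor* of $S$ if this mix is in $S$ for all $u,v\in S$.

Factors are closed under complement and, by mixing twice, under intersection. Hence the minimal nonempty factors, the *cells* of $S$, partition $P$. The factors are the unions of cells, and $S$ is the product of its projections $S_C$ onto the cells.

A function $g$ on $S$ *depends on* a cell $C$ if it distinguishes two members of $S$ that agree outside $C$. Let $D(g)$ be the union of the cells on which $g$ depends. Changing one cell at a time shows that $g$ is a function of the coordinates in $D(g)$.

Cells can be found in polynomial time when $S$ is listed explicitly (Olteanu et al 2008). When $S$ is given by a formula in conjunctive normal form (CNF), deciding whether it decomposes is known to be coNP-hard and in $\mathrm{P}^{\mathrm{NP}}$ (Emelyanov and Ponomaryov 2015). Corollary 3 below sharpens both bounds.

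### 2.4 Previous Results

Part (b) of the next proposition is essentially due to Miklau and Suciu (2007), as is the use of polynomial factorization. We include a proof because we need many-valued variables and part (a).

**Proposition 1 (Independent Variables)** *Let $g$ and $h$ be functions on $S$. Draw $u$ from a product distribution $\mu=\prod_i\mu_i$ conditioned on $S$, where $\mu(S)>0$.*

*(a) The distribution of $g$ is determined by the $\mu_i$ with $i\in D(g)$. For each such $i$, it can be changed by changing $\mu_i$ alone.*

*(b) $g$ and $h$ are independent for every $\mu$ if and only if $D(g)\cap D(h)=\emptyset$.*

**Proof:** Given $S$, the vectors $u_C$ for different cells are independent, and the distribution of $u_C$ involves only the $\mu_i$ with $i\in C$. This proves the first sentence of (a) and the "if" part of (b).

For the rest, introduce a group of indeterminates $(t_{i,a})_{a\in U_i}$ for each $i$. For a set $Q$ of tuples, let $Z_Q=\sum_{u\in Q}\prod_i t_{i,u_i}$. Then $Z_S=\prod_C Z_{S_C}$.

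Each $Z_{S_C}$ is irreducible. Indeed, it is homogeneous of degree one in each group $i\in C$, so a factorization assigns each group to exactly one of its two factors. A nontrivial factorization would therefore express $S_C$ as a product, contradicting the minimality of $C$.

If $Z_{S_C}$ divides $Z_{\{g=a\}}$, the quotient involves no group from $C$, so $\{g=a\}$ has the form $S_C\times Q$. Thus, if $g$ depends on $C$, there is a value $a$ for which $Z_{S_C}$ does not divide $Z_{\{g=a\}}$. Fix such $C$ and $a$.

The probability that $g=a$ is $Z_{\{g=a\}}/Z_S$, a ratio unaffected by rescaling any group. If it cannot be changed through $\mu_i$, for some $i\in C$, then
$$Z_{\{g=a\}}\,Z'_S=Z'_{\{g=a\}}\,Z_S$$
identically, where the prime sets group $i$ to ones. But $Z'_S$ is nonzero and does not involve group $i$. So $Z_{S_C}$ divides the right side and neither factor on the left, a contradiction.

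Finally, independence for every $\mu$ gives $Z_{\{g=a\}}Z_{\{h=b\}}=Z_{\{g=a,h=b\}}Z_S$ for all $b$. Hence $Z_{S_C}$ divides every $Z_{\{h=b\}}$, and $h$ does not depend on $C$. □

Section 4 uses two classical results. A *disjunction* will mean a Boolean function that is constant or is the OR of some of its arguments. A *conjunction* is defined dually, and *affine* Boolean functions are those affine modulo 2.

**Proposition 2 (Post 1941)** *Suppose that a set of Boolean gates contains both constants, a gate that is not affine, a gate that is not a disjunction, and a gate that is not a conjunction. Then binary AND and OR can be built from it.*

**Proposition 3 (Valiant and Vazirani 1986)** *A random circuit $h$ on $m$ inputs can be generated in time polynomial in $m$ so that, for each nonempty $S\subseteq\{0,1\}^m$, with probability at least $1/(8m)$ exactly one member of $S$ satisfies $h$.*

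## 3 The Exact Ball

This section gives the rules for the ball and then proves that they are exact. We fix possible evidence $e$. From now on "cell" means a cell of $E$ unless another set is named.

### 3.1 The Rules

A configuration $y$ *violates* a cell $C$ if $y_C\notin E_C$. Thus $y\in E$ exactly when it violates no cell.

A *disturbance from $C$* is a pair of configurations $(x,y)$ such that

- $x\in E$;
- $y$ does not violate $C$; and
- $c_i(x)\ne c_i(y)$ for every $i\in P\setminus C$ with $x_i\neq y_i$.

Informally, we change the cell $C$ in a way that the evidence permits, and any other node may respond if its context has changed. Two outcomes matter:

- $C$ *breaks* $C'$ if, in some disturbance from $C$, $y$ violates $C'$ and no other cell;
- $C$ *moves* $J$ if, in some disturbance from $C$, $y\in E$ and $X_J(y)\neq X_J(x)$.

**Algorithm 1 (Exact Ball)** *Given a network with known functions and possible evidence $e$, this constructs $R(J|e)$.*

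1. *Find the cells of $E$.*
2. *Mark every cell that moves $J$.*
3. *While some unmarked cell breaks, or is broken by, a marked cell, mark it.*
4. *Return the nodes of the marked cells.*

Join two cells whenever one breaks the other, and call the union of the cells in a connected component a *cluster*. The algorithm returns the clusters containing a cell that moves $J$.

For the four coins, the cells are $\{1,2\}$ and $\{3,4\}$. No coin has a parent, so neither cell breaks the other, and only the first is marked. Now add an arc from coin 2 to coin 3. Turning over coins 1 and 2 changes the context of coin 3, which may then turn over while coin 4 stays put. The first cell now breaks the second, and all four tables are requisite.

### 3.2 Proofs

We use the response function, or canonical, form of a network (Balke and Pearl 1994; Heckerman and Shachter 1995). A *response* $u_i$ is a function from the states of $Pa(i)$ to the states of $i$. A *profile* $u=(u_1,\dots,u_n)$ has a unique *outcome* $x(u)$, defined by $x_i=u_i(c_i(x))$. Let
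$$M=\{u:x(u)\in E\},\qquad g_J(u)=X_J(x(u))\quad\text{for }u\in M.$$

**Theorem 1 (Irrelevance and Requisite Sets)** *The tables of the nodes in $R(J|e)$ determine $\Pr\{X_J\mid e\}$, and $R(J|e)=\bigcup_{j\in J}R(\{j\}|e)$. Moreover,*
$$X_J\perp X_L\mid e\quad\text{if and only if}\quad R(J|e)\cap R(L|e)=\emptyset .$$

**Proof:** If the responses are independent with distributions $\mu_i$, the outcome is distributed according to the assessment $\theta_i(a\mid c)=\mu_i\{u_i(c)=a\}$. Conversely, every table $\theta_i$ arises in this way, by drawing $u_i(c)$ from $\theta_i(\cdot\mid c)$ independently for each $c$.

Proposition 1(a), with $S=M$, therefore gives $R(J|e)=D(g_J)$ and the first assertion. The second holds because a tuple of functions depends on a cell exactly when one of its entries does. The third is Proposition 1(b). □

In particular, irrelevance between sets still reduces to irrelevance between their members. Shachter (1998) shows that this can fail for two fair coins and the indicator that they match. Theorem 1 says that knowledge of the functions alone never causes such a failure.

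**Corollary 1 (Roots)** *If $l\in P$ has no parents, then $l\notin R(J|e)$ if and only if $X_J\perp X_l\mid e$.*

**Proof:** The response of $l$ is just its value. If this is constant on $M$, then $\{l\}$ is a cell of $M$ on which no function depends, and both statements hold. Otherwise $R(\{l\}|e)$ is the cell of $M$ containing $l$. Since $R(J|e)$ is a union of cells of $M$, it meets that cell exactly when it contains $l$. □

A response can have exponentially many entries, and Theorem 1 does not say how to find the cells of $M$. The next theorem reduces this to comparisons of pairs of configurations.

**Theorem 2 (Exact Ball)** *The cells of $M$ are the clusters, and Algorithm 1 returns $R(J|e)$.*

**Proof:** Write $\bar x$ for the profile of constant responses with outcome $x$. We use three observations.

(i) Replacing some responses in $u$ by the corresponding constants of $x(u)$ leaves the outcome unchanged.

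(ii) Suppose that two profiles agree outside $C$, with outcomes $x\in E$ and $y$, and that $y$ does not violate $C$. Then $(x,y)$ is a disturbance from $C$.

(iii) If $(x,y)$ is a disturbance from $C\subseteq T$, there are responses $w_{-T}$ such that $(\bar x_T,w_{-T})$ and $(\bar y_T,w_{-T})$ have outcomes $x$ and $y$. Indeed, the requirements $w_i(c_i(x))=x_i$ and $w_i(c_i(y))=y_i$ are compatible for $i\notin C$.

*Every factor $T$ of $M$ is a union of clusters.* Mixing constant profiles shows that $T$ is a factor of $E$, and hence a union of cells. Suppose that $C\subseteq T$ breaks a cell outside $T$ through $(x,y)$, and take $w$ from (iii). Both $(\bar x_T,w_{-T})$ and $(\bar y_T,\bar x_{-T})$ are in $M$, the latter because $y$ violates no cell in $T$. Their mix $(\bar y_T,w_{-T})$ has outcome $y\notin E$, a contradiction. The same argument applies to the complement of $T$.

*Every union $T$ of clusters is a factor of $M$.* We first show that
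$$(u_T,\bar z_{-T})\in M\quad\text{for all }u\in M,\ z\in E. \tag{1}$$
By (i), this holds for $z=x(u)$. Starting there, change the constants outside $T$ to those of $z$, one cell at a time. Suppose that the change at a cell $C$ takes an outcome $x\in E$ to an outcome $y\notin E$. Then $x$ and $y$ differ only in $C\cup T$, and $(x,y)$ is a disturbance from $C$ by (ii).

Let $y^t$ agree with $y$ on $C\cup\{1,\dots,t\}$ and with $x$ elsewhere. Then $y^0\in E$ and $y^n\notin E$. Take the first $t$ with $y^t\notin E$. Since $y^t$ differs from $y^{t-1}$ exactly at $t$, we have $t\in T$, and $y^t$ violates only the cell of $t$. Since $c_i(y^t)=c_i(y)$ for $i\le t$, the pair $(x,y^t)$ is a disturbance from $C$. Thus $C$ breaks a cell in $T$, which is impossible. This proves (1), and likewise (1) for the complement of $T$.

Now let $u,v\in M$, and let $y$ be the outcome of $(u_T,v_{-T})$. We show by induction on $t$ that some member of $E$ agrees with $y$ on $1,\dots,t$. The case $t=0$ holds because $E\ne\emptyset$. Let $z\in E$ agree with $y$ before $t$, and assume by symmetry that $t\in T$. The outcome of $(u_T,\bar z_{-T})$ agrees with $y$ through $t$, and it lies in $E$ by (1). At $t=n$ we obtain $y\in E$. So $T$ is a factor, and the cells of $M$ are the clusters.

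*The function $g_J$ depends on a cluster $T$ if and only if a cell in $T$ moves $J$.* The "if" part follows from (iii). Conversely, let $u,v\in M$ agree outside $T$, with $g_J(u)\neq g_J(v)$. By (i), we may assume that their responses in $T$ are constants. Pass from $u$ to $v$ one cell at a time. Each intermediate profile has the form $(\bar z_T,u_{-T})$ with $z\in E$, so it lies in $M$. At some step $g_J$ changes, and by (ii) the cell changed at that step moves $J$. □

## 4 The Cost of Exactness

Let all variables be binary, and fix a finite set $\Gamma$ of gates containing both constants. Each deterministic node applies a gate from $\Gamma$ to a list of its parents, with repetitions allowed. The input consists of the graph, the gates, and the query.

We consider two problems: whether a given node is *not* requisite for $J$, and whether $X_J$ is irrelevant to $X_L$. Each has a version for a given $e$ and a version for all values of $X_K$.

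The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many queries to an NP oracle, and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$. A *randomized reduction* runs in polynomial time, always maps no-instances to no-instances, and maps each yes-instance to a yes-instance with probability at least $3/4$.

**Theorem 3 (Classification)** *Both problems have the complexity shown below. In the last row, hardness is under randomized reductions.*

| Gates in $\Gamma$ | Given $e$ | All values of $X_K$ |
|---|---|---|
| all affine | polynomial time | polynomial time |
| all disjunctions or all conjunctions, and not all affine | coNP-complete | coNP-complete |
| any other set | $\Theta_2^p$-complete | $\Pi_2^p$-complete |

Sections 4.1 to 4.4 give the proof.

### 4.1 Finding the Cells

*Once the cells are known*, both $i\in R(J|e)$ and the failure of irrelevance have short certificates. By Theorems 1 and 2, it suffices to exhibit $O(n)$ disturbances. Each is easy to check, because for $x\in E$, a configuration $y$ violates $C$ exactly when $(y_C,x_{-C})\notin E$.

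To find the cells, we describe them through the optimum of a polynomially bounded score. Say that $T$ *splits* a set $D$ if $D$ meets both $T$ and its complement. A *chain* is a sequence of triples $(T_s,x^s,y^s)$, $s=1,\dots,r$, with difference sets $D_s=\{i:x^s_i\ne y^s_i\}$, such that

- $x^s,y^s\in E$ but $(x^s_{T_s},y^s_{-T_s})\notin E$; and
- $T_s$ splits none of $D_1,\dots,D_{s-1}$.

The empty chain is allowed. The *components* of a chain are those of the hypergraph on $P$ with edges $D_1,\dots,D_r$. Its *score* is $\sum_s(n+1-|D_s|)$.

**Lemma 1 (Best Chains)** *Every chain has length less than $n$ and score at most $n^2$. The components of any chain of maximum score are the cells.*

**Proof:** The set $T_s$ must split $D_s$, since otherwise the mix equals $x^s$ or $y^s$. It is also a union of the components formed by the earlier edges. Hence each edge reduces the number of components, which gives both bounds.

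Take a chain of maximum score. Its $s$th mix violates some cell $C$. Replace $y^s$ by $(y^s_C,x^s_{-C})\in E$. The new mix still violates $C$, and the new difference set $D_s\cap C$ is split by no later $T_{s'}$. The result is a chain, so maximality forces $D_s\subseteq C$. Thus every component lies within a cell.

If some component $T$ were not a factor, we could append a triple $(T,x,y)$ and increase the score. So every component is a nonempty factor within a cell, and is therefore a cell. □

Binary search finds the maximum score with $O(\log n)$ NP queries, as in Krentel (1988). One more query asks for a chain of that score together with a certificate relative to its components. If $e$ is impossible, no certificate exists, since a disturbance includes a member of $E$.

Hence both problems are in $\Theta_2^p$ for a given $e$, whatever the gates. Quantifying universally over $e$ puts the other versions in $\Pi_2^p$.

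### 4.2 Affine Gates

This case works over any fixed finite field. Write $X_j(x)=\ell_j(x)+\text{constant}$, with $\ell_j$ linear. Gaussian elimination decides whether $e$ is possible. If so, $E$ is a translate of $H=\bigcap_{k\in K}\ker\ell_k$.

Put the forms $\ell_k$, $k\in K$, into reduced row echelon form. A set $T$ is a factor exactly when $H$ is closed under setting the coordinates outside $T$ to zero. By duality, this holds exactly when the row space is so closed. That in turn holds exactly when $T$ splits the support of no row, because a member of the row space is determined by its pivot entries. Thus the cells are the components of the row supports.

Let $\varepsilon_i$ be the $i$th unit vector. A node $i$ in no row support forms a *free* cell, which is never violated. The other cells are *bound*, and $\varepsilon_i\notin H$ for their nodes.

Let $H_C$ consist of the vectors of $H$ supported in $C$, and say that $C$ *affects* $j\in N$ if $\ell_j$ does not vanish on $H_C$. Draw an arc $C\to C'$ between distinct cells if $C$ affects a parent of a node in $C'$. Draw $C\to *$ if $C$ affects a node of $J$. A cell is *active* if it is bound or has a directed path to a bound cell. Let $G_0$ be the undirected graph on all cells whose edges are the arcs between active cells.

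**Lemma 2 (Affine Ball)** *For every possible $e$, $R(J|e)$ is the union of the components of $G_0$ that contain a cell with a directed path to $*$.*

**Proof:** *Disturbances give paths.* Let $(x,y)$ be a disturbance from $C$, and decompose $\delta=y-x$ into parts $\delta^D$ supported in the cells $D$. Let $D\ne C$ be a changed cell, with first changed node $t$. Some parent $p$ of $t$ has $\ell_p(\delta)\ne0$, so $\ell_p(\delta^{D'})\neq0$ for some cell $D'$. This cell has a changed node before $t$. If it is not violated, then $\delta^{D'}\in H_{D'}$, and so $D'\to D$.

If the disturbance breaks $C'$, repeat this step starting from $C'$. The first changed nodes strictly decrease, so we never meet the violated cell again, and we must arrive at $C$. Hence $C$ has a directed path to the bound cell $C'$. If the disturbance moves $J$, some changed cell affects a node of $J$, and tracing back from it gives a path from $C$ to $*$.

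*Paths give disturbances.* Suppose that $C$ has a directed path to a bound cell $C'\neq C$ with only free cells in between. Take a shortest such path,
$$C\to\{i_1\}\to\dots\to\{i_r\}\to C',$$
and let $i_{r+1}\in C'$ be a node whose parent is affected along the last arc. Then $i_1<\dots<i_{r+1}$. Choose $\eta\in H_C$ that changes a parent of $i_1$, and put
$$\delta=\eta+\varepsilon_{i_1}+\dots+\varepsilon_{i_{r+1}}.$$
For each $s$, the term just before $\varepsilon_{i_s}$ changes some parent of $i_s$. Earlier terms do not change that parent, because the path is shortest. The remaining terms do not, by the order of the nodes. So for $x\in E$, the pair $(x,x+\delta)$ is a disturbance from $C$ violating only $C'$, and $C$ breaks $C'$.

If the path ends at $*$, omit $\varepsilon_{i_{r+1}}$ and use a node of $J$ in place of the last parent. The same argument shows that $C$ moves $J$.

*Conclusion.* By the first part, every cluster lies within a component of $G_0$. Conversely, let $C\to D$ join active cells, and follow a path from $D$ to the first bound cell $C'$ on it, possibly $D$ itself. Each of $C$ and $D$ equals or breaks $C'$. So the components are the clusters.

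A cell that moves $J$ has a path to $*$. Conversely, given a path from $C$ to $*$, take its last bound cell, or $C$ if there is none. That cell moves $J$ and lies in the component of $C$. Theorem 2 completes the proof. □

The construction takes $O(|N|^3)$ field operations and does not depend on $e$. With Theorem 1, it proves the first row of the table.

### 4.3 Disjunctions and Conjunctions

By exchanging 0 and 1, it suffices to treat disjunctions.

**Membership.** Each nonconstant $X_k$ is the OR of a set $S_k\subseteq P$. The observations of 0 force a set $Z$ of nodes to be zero. Each observation of 1 requires a one in the clause $S_k\setminus Z$. It is easy to check that $e$ is possible.

Keep only the inclusion-minimal clauses. Their components, with all remaining nodes as singletons, are clearly factors. Conversely, suppose that $T$ splits a minimal clause $Q$. The configurations with zero sets $Z\cup(Q\cap T)$ and $Z\cup(Q\setminus T)$ are both in $E$, but their mix along $T$ vanishes on $Q$. Thus these components are the cells.

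The cells can therefore be computed in polynomial time. Guessing the certificate of Section 4.1, and $e$ if it is not given, puts all versions in coNP.

**Hardness.** A nonaffine disjunction and the constants provide binary OR. Let $\varphi$ be a 3-CNF formula with variables $1,\dots,m$ and clauses $1,\dots,q$. Build a network with

- a probabilistic root $a_\lambda$ for each literal $\lambda$;
- a path of probabilistic nodes $w_0\to w_1\to\dots\to w_m$;
- observed nodes $o_v=a_v\vee a_{\neg v}$ and $o'_v=w_v\vee o_v$, for $v=1,\dots,m$; and
- probabilistic nodes $b_1,\dots,b_q$, where $b_s$ has a deterministic parent $b_{s-1}\vee a_\lambda$ for each literal $\lambda$ of clause $s$, and $b_0=w_m$.

Let $J=\{b_q\}$, and first let every observation be 1. The evidence then says only that $a_v$ and $a_{\neg v}$ are never both zero. Membership in $M$ depends only on these roots, so $\{w_0\}$ is a cluster.

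A disturbance from $\{w_0\}$ leaves every $a_\lambda$ fixed. It can change $b_s$ only if it changes $b_{s-1}$ and $a_\lambda=0$ for some literal of clause $s$. So if $b_q$ changes, the literals with $a_\lambda=0$ are consistent and satisfy $\varphi$. Conversely, given a satisfying assignment, set $a_\lambda=0$ exactly for its true literals, and change all the $w$ and $b$ nodes from 0 to 1. This is a disturbance. Hence $w_0$ is requisite given this evidence exactly when $\varphi$ is satisfiable.

Under any other possible evidence, some $o_v$ is 0, so $o'_v$ reveals $w_v$. The evidence amounts to separate constraints on individual $w$ nodes and on pairs of $a$ nodes. With $w_v$ fixed, the posterior factors into a function of $w_0,\dots,w_{v-1}$ and a function of the other probabilistic nodes. Thus $w_0$ is irrelevant to $b_q$.

By Corollary 1, with $L=\{w_0\}$, every version of both problems has answer yes exactly when $\varphi$ is unsatisfiable. This proves the second row.

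### 4.4 All Other Gates

Here we construct evidence that has a nontrivial factor only when that factor spells out the solution of a formula.

Let $\chi_1,\dots,\chi_r$ be CNF formulas on disjoint nonempty tuples of variables $z^1,\dots,z^r$. Add variables $\alpha_0,\dots,\alpha_r$. Let $\Phi$ be the set of assignments satisfying the following for every $t$:

| $(\alpha_{t-1},\alpha_t)$ | Requirement |
|---|---|
| $(0,0)$ | $z^t$ is all zeros |
| $(1,1)$ | $z^t$ is all ones |
| $(1,0)$ | $z^t$ satisfies $\chi_t$ |
| $(0,1)$ | the bitwise complement of $z^t$ satisfies $\chi_t$ |

The set $\Phi$ has a CNF of polynomial size, and it contains the all-zero and all-one assignments.

**Lemma 3 (Hidden Factor)** *If some $\chi_t$ has exactly one solution, a factor of $\Phi$ separates $\alpha_0$ from $\alpha_r$. Otherwise $\alpha_0$ and $\alpha_r$ are dependent under the uniform distribution on $\Phi$, and $\Phi$ has only one cell.*

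**Proof:** Let $\sigma$ be the only solution of $\chi_t$. The $t$th requirement then says that $z^t_k=\alpha_{t-1}$ when $\sigma_k=1$, and $z^t_k=\alpha_t$ when $\sigma_k=0$. Hence $\alpha_0,\dots,\alpha_{t-1}$, the tuples $z^1,\dots,z^{t-1}$, and the $z^t_k$ with $\sigma_k=1$ form a factor.

Otherwise, let $\chi_t$ have $s_t\neq1$ solutions. The members of $\Phi$ with given values of $(\alpha_0,\alpha_t)$ are counted by the entries of
$$\Big(\prod_{k>t}(1+s_k)\Big)\prod_{k\le t}\begin{pmatrix}1&s_k\\ s_k&1\end{pmatrix}.$$
This matrix is nonsingular. So $\alpha_0$ and $\alpha_t$ are dependent under the uniform distribution, and all the $\alpha$ variables share a cell. Mixing the all-one and all-zero assignments along any other cell would give $\alpha=0$ and $z\neq0$, which is not in $\Phi$. So there is no other cell. □

**The network.** Allow the formulas $\chi_t$ to share a tuple of parameters $a$, which is never complemented in the table above. For each variable $p$ of $\Phi$, including the parameters, create probabilistic roots $p$ and $p'$. Obtain a monotone formula $\hat\Phi$ by replacing each literal $\neg p$ in the CNF by $p'$. By Proposition 2, we can build
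$$\mathit{Good}=\hat\Phi\wedge\bigwedge_p(p\vee p'),\qquad \mathit{Bad}=\bigvee_p(p\wedge p'),\qquad X_j=(\alpha_0\wedge \mathit{Good})\vee \mathit{Bad}.$$
Observe $a$, *Good*, and *Bad*, and let $J=\{j\}$ and $L=\{\alpha_r\}$.

Unless $\mathit{Good}=1$ and $\mathit{Bad}=0$, the evidence determines $X_j$, so irrelevance holds. When $\mathit{Good}=1$ and $\mathit{Bad}=0$, the set $E$ is $\Phi$ for the observed $a$, with each $p'=\neg p$, and $X_j=\alpha_0$ on $E$. A factor of $\Phi$, together with its primed copies, is a factor of $E$. All probabilistic nodes are roots, so $M=E$, and uniform tables give the uniform distribution on $E$.

By Lemma 3, irrelevance holds for this evidence exactly when some $\chi_t(a,\cdot)$ has a unique solution. By Corollary 1, the same condition says that $\alpha_r$ is not requisite.

In the two reductions below, circuits are converted to CNF by adding a variable for each gate, which preserves the number of solutions.

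**All values.** It is $\Pi_2^p$-hard to decide $\forall a\,\exists z\,\varphi(a,z)$, where $a$ has $k$ bits and $z$ has $m$ bits. Let $\chi_t=\varphi\wedge h_t(z)$, for $r=8m(k+2)$ independent circuits from Proposition 3.

If the sentence is false, then for some $a$ no $\chi_t$ has a solution, and irrelevance fails. If it is true, the probability that some $a$ leaves no $\chi_t$ uniquely satisfiable is at most $2^k\exp(-(k+2))<1/4$.

**Given values.** A $\Theta_2^p$ computation has only polynomially many possible sequences of oracle answers. For each accepting sequence $i$, let $\varphi_i$ be the conjunction, on disjoint variables, of the satisfiability queries answered yes. Let $\psi_i$ be the disjunction of those answered no. The input is accepted exactly when, for some $i$, $\varphi_i$ is satisfiable and $\psi_i$ is not.

Regard each $\varphi_i$ as a formula in $m$ variables, and draw $h_1,\dots,h_{16m}$ independently. Using a selector bit and padding, construct formulas $\chi_{i,t}$ whose numbers of solutions are
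$$\#\chi_{i,t}=\#(\varphi_i\wedge h_t)+2\,\#\psi_i .$$
For a rejected input, none of these numbers is 1. For an accepted input, one of them is 1 with probability at least $1-\exp(-2)>3/4$. Use these formulas in the network, with no parameters and with evidence $\mathit{Good}=1$, $\mathit{Bad}=0$.

This completes the proof of Theorem 3. □

### 4.5 Consequences

When the functions are unknown, relevance always has a short explanation, namely an active path. With known functions this is lost.

**Corollary 2 (No Active Paths)** *For gates in the last row of Theorem 3, even with $e$ given, neither relevance nor irrelevance has certificates of polynomial length checkable in polynomial time, unless the polynomial hierarchy collapses.*

**Proof:** These gates provide OR, so irrelevance is coNP-hard by Section 4.3. Certificates for it would give $\mathrm{NP}=\mathrm{coNP}$.

Satisfiability has a randomized reduction to irrelevance. For each input length, a union bound gives polynomially many random strings such that every satisfiable formula is mapped to a yes-instance by at least one of them. Certificates for relevance would then give $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, which collapses the hierarchy (Yap 1983). □

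**Corollary 3 (Decomposing a Formula)** *Deciding whether the solution set of a satisfiable CNF formula has more than one cell is in $\Theta_2^p$, and is $\Theta_2^p$-hard under randomized reductions.*

**Proof:** Lemma 1 gives the upper bound. For hardness, apply Lemma 3 to the formulas $\chi_{i,t}$. □

On the positive side, linear time is recovered on graphs that are close to trees.

**Corollary 4 (Bounded Treewidth)** *For fixed $\Gamma$, both versions of both problems are solvable in linear time on networks whose underlying undirected graphs have bounded treewidth.*

**Proof:** Label each deterministic node by its gate and each incoming arc by its argument positions. A configuration corresponds to a set of nodes, those with value 1, that is consistent with the gates. Evidence is also specified by sets of nodes. Factors, cells, disturbances, and clusters are then definable by quantifying over nodes and sets of nodes. By Theorems 1 and 2, each problem is expressed by a fixed monadic second-order sentence. Such sentences can be decided in linear time on structures of bounded treewidth (Courcelle 1990; Bodlaender 1996). □

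## 5 Conclusions

When the functions of a finite belief network are known and its tables are unrestricted, the requisite tables can still be found by passing a ball, now between the cells of the evidence. For each value of the evidence, irrelevance is the absence of a shared requisite table. For Boolean gates with constants, the cost falls into three cases. Linear algebra finds both the cells and the ball's moves for affine gates. For disjunctions or conjunctions the cells are easy to find but the moves are hard. For all other gates, finding the cells is hard too.

The hardness results in the last case use randomization, and we do not know whether it can be removed. It also remains to classify functions on larger state spaces, and to find the requisite information for an optimal policy in an influence diagram with known functions.
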